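# Optimization with Coupled Constraints: A Finite Test for Oracle Complexity under One-Sided Spectral Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal methods for problems with coupled constraints call different oracles at different rates, and each problem class has needed its own algorithm and its own hard instance. We give one test that produces both. It applies to systems of equations built linearly from unknown matrices, their transposes, and gradients of smooth functions, where each function has one argument and its own curvature bounds. The matrices may be tied together by linear matrix inequalities in themselves and in Gram matrices $BB^\top$, subject to a one-sidedness condition on the latter.

Given call rates, each at least one, yield dimension-free linear convergence exactly when a certain quadratic matrix curve of bounded size does not exist. This holds up to a factor depending only on the numbers of oracles and unknown blocks, and against all randomized algorithms. For classes depending semialgebraically on a condition number $\kappa$, the optimal coefficient of $\log(1/\varepsilon)$ is therefore a rational power of $\kappa$, with no logarithmic factor. Without one-sidedness the upper bound survives, but the complexity is undecidable.

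## 1 Introduction

Our starting point is the smooth, strongly convex problem
$$\min_{x_1,\dots,x_n}\ \sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^n(A_ix_i-b_i)=0.\tag{1}$$
Yarmoshik et al. (2025) solved it over a network with $O(\sqrt{\kappa_f})$ gradients, $O(\sqrt{\kappa_f\kappa_A})$ matrix products and $O(\sqrt{\kappa_f\kappa_A\kappa_W})$ communications per unit of $\log(1/\varepsilon)$. They also proved matching lower bounds for span methods. Here $\kappa_f$ and $\kappa_W$ are the condition numbers of the objective and the gossip matrix. The number $\kappa_A=L_A/\mu_A$ comes from the assumption that, on the joint range of the $A_i$,
$$A_iA_i^\top\preceq L_AI,\qquad \frac1n\sum_{i=1}^nA_iA_i^\top\succeq\mu_AI.\tag{2}$$
This assumption ties several oracles together and is not convex in the matrices.

We ask whether optimal counts can be computed directly from assumptions of this kind. Consider a system in unknown vectors $x=(x_1,\dots,x_r)$,
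$$\sum_B(M_B\otimes B)\,x+\sum_f m_f\otimes\nabla f(x_{a(f)})=b.\tag{3}$$
The operator $B$ runs over the identity, some unknown matrices and their transposes. The scalar arrays $M_B$ and $m_f$ are known. We do not assume that the system is monotone. Here are some cases.

- **Coupled constraints.** The optimality conditions of (1) are $\nabla f_i(x_i)=A_i^\top\lambda$ and $\sum_iA_ix_i=\sum_ib_i$.
- **Network equations.** In linearized power flow, injections $x$ and potentials $y$ satisfy $x=Wy+b$ with $W\succeq0$, and both carry a cost.
- **Saddle points and compositions.** Bilinear saddle problems have the form (3). So do objectives such as $f(x)+g(A_1A_2x)$, once intermediate products are named as unknowns.
- **Related matrices.** An expensive matrix may be close to a cheap one, or dominated by it in the semidefinite order.

**Paper organization.** Section 2 reviews earlier work, and Section 3 defines the model and the test. Section 4 develops the components of the algorithm. Section 5 states the main theorems, and Section 6 applies them. Proofs are in the appendices.

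## 2 Related work and our contribution

Salim et al. (2022) found optimal gradient and matrix counts for one affine constraint. The results for (1) were extended to mixed constraints by Yarmoshik et al. (2026) and to cross-coupled constraints by Obzherin et al. (2026). Sliding methods separate the counts for sums of functions (Lan and Ouyang, 2016; Kovalev et al., 2022) and for bilinear saddle problems (Kovalev and Borodich, 2024). These papers treat specified problem classes.

Semidefinite programming gives general tools for analyzing and designing methods (Drori and Teboulle, 2014; Lessard et al., 2016; Miller et al., 2026). Ozaslan et al. (2025) design methods for equality constraints by Nevanlinna–Pick interpolation. Matching lower bounds are known for particular classes, such as unconstrained minimization (Drori and Taylor, 2021) and, against randomized methods, a single linear system (Dereziński et al., 2026).

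| Reference | Problems | Matrix assumptions | Lower bound covers |
|---|---|---|---|
| Salim et al. (2022) | one affine constraint | singular values | span methods |
| Yarmoshik et al. (2025) | (1) on a network | (2) and a gossip gap | span methods |
| Kovalev and Borodich (2024) | bilinear saddle point | singular values | span methods |
| Dereziński et al. (2026) | one linear system | condition number | randomized methods |
| This work | every system (3) | any one-sided promises (Section 3) | randomized methods |

We determine the whole region of attainable call rates, up to a constant factor, by a test whose size does not depend on the accuracy or on a schedule of calls. We know of no earlier result of this generality. Because the test is finite, optimal exponents are rational and computable, and logarithmic overheads in the rate can be removed.

Several ingredients are borrowed.

- Certifying invertibility of a matrix pencil by positivity follows Helton et al. (2021).
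- Our test curves are related to the extremal ellipses of Burns et al. (2005).
- Lemma 2 uses the wave variables of digital filter theory (Fettweis, 1986), and Lemma 3 uses the accelerated proximal step of Güler (1992).
- The hard instances generalize the banded quadratic of Nesterov (2004). Their extension to randomized methods adapts the rotation argument of Chewi et al. (2023).

## 3 Mathematical setting and assumptions

We write $\mathrm i$ for the imaginary unit, $^*$ for the adjoint of a matrix, and $\operatorname{Re}$ for the entrywise real part. For real $\mu<L$, the class $\mathcal F_{\mu,L}$ consists of the differentiable $f$ for which $f-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex.

**Problem classes.** A class names finitely many Euclidean spaces $\mathcal H_1,\mathcal H_2,\dots$ and assigns each unknown block and each equation of (3) to one of them. It has $K$ oracles of two possible kinds:

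- a matrix between two of the spaces, possibly the same space;
- a function $f\in\mathcal F_{\mu_f,L_f}$, always applied to the same block $x_{a(f)}$ in (3), about which nothing else is assumed.

All coefficient arrays are *compatible*: an entry is zero if its term would not respect the assignment of spaces.

The class also lists finitely many *promises* $\mathcal L\succeq0$. Here $\mathcal L$ is a formally symmetric block matrix. Its blocks are known real linear combinations of identities, matrices $B$ and Gram matrices $BB^\top$, where $B$ is a matrix oracle or its transpose. Norm bounds and equalities such as $B=B^\top$ can be written in this way.

**Assumption 1.** The promises include a bound $BB^\top\preceq\beta I$ for each Gram matrix they mention, and a norm bound for each remaining matrix oracle. They can be satisfied with all spaces nonzero.

Assumption 1 is in force throughout. The next assumption is needed only for lower bounds.

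**Assumption 2 (one-sidedness).** If the promises mention $BB^\top$, then this oracle enters the promises only through $BB^\top$, and $B$ maps some $\mathcal H_{\ell'}$ to some $\mathcal H_\ell$ with $\ell<\ell'$.

Assumption 2 holds for (2) and for all promises without Gram matrices. It fails for a gap above an unknown kernel, $W^2\succeq\mu W$.

**Methods.** An instance consists of arbitrary finite dimensions, admissible oracles, a vector $b$, and a solution $x^*$. A method sees the class, the dimensions and $b$. A call returns $By$ or $B^\top y$, or the pair $f(y),\nabla f(y)$, for a vector $y$ of its choice. Methods may be adaptive and randomized, and only calls are counted.

A method has *relative error* $\varepsilon$ if $\mathbb E\|\hat x-x^*\|^2\le\varepsilon^2\|x^*\|^2$ on every instance. The norm includes all blocks, multipliers among them.

A *budget* is a vector $N\in[1,\infty)^K$, indexed so that $N_1\ge\dots\ge N_K$. It is *attainable* if there is a constant $C$ such that every relative error $\varepsilon\in(0,1)$ can be reached with at most $N_k\log(C/\varepsilon)$ calls to oracle $k$, for all $k$ simultaneously.

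**The test.** A matrix oracle owns the *letters* $B$ and $B^\top$, and a letter $H_B$ for each Gram matrix $BB^\top$ mentioned. A function owns a Hessian letter $X_f$. A *relaxed tuple* assigns complex matrices to the letters so that:

- $B^\top$ receives the adjoint of $B$, and $H_B$ and $X_f$ are Hermitian;
- the promises hold with $H_B$ in place of $BB^\top$;
- $H_B\succeq BB^*$ and $\mu_fI\preceq X_f\preceq L_fI$.

By Schur complements these conditions are linear matrix inequalities. Relaxed tuples are therefore closed under convex combinations, direct sums, complex conjugation, and compression to subspaces of the $\mathcal H_\ell$.

**Definition 1.** A *witness* for $N$ consists of finite-dimensional real spaces, a vector $\bar x\ne0$, and a real matrix polynomial $Z(s)$ of degree at most two for each letter. The polynomial of $B^\top$ is $B(-s)^\top$, and Hermitian letters satisfy $Z(s)=Z(-s)^\top$. We require:

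- **(W1)** For each real $\omega$, the values $Z(\mathrm i\omega)$ of the letters owned by oracles with $N_k\ge|\omega|$ can be completed to a relaxed tuple. We call these letters *active* at $\omega$.
- **(W2)** The vector $\bar x$ solves (3) with $b=0$ when all letters are evaluated at $s=1$ and $\nabla f(y)$ is replaced by $X_f(1)y$.
- **(W3)** $H_B(1)\bar x_a=B(1)B(-1)^\top\bar x_a$ for each Gram letter and each block in its space.

A *dyadic witness* needs (W1) only for $\omega=0,\pm1,\pm2,\pm4,\dots$.

For example, consider $\nabla f(x)=A^\top\lambda$, $Ax=b$, with $\kappa_A^{-1}I\preceq AA^\top\preceq I$ and $\kappa_f=L_f/\mu_f$. Take
$$X_f=\operatorname{diag}(L_f,\mu_f),\qquad A(s)=\kappa_A^{-1/2}\bigl(1,\ -s/\sqrt{\kappa_f}\bigr),\qquad H_A(s)=A(s)A(-s)^\top,$$
with $\bar\lambda=1$ and $\bar x=X_f^{-1}A(-1)^\top$. This is a witness whenever $N_A^2\le\kappa_f(\kappa_A-1)$. The product $\sqrt{\kappa_f\kappa_A}$ thus comes from a $1\times2$ matrix.

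## 4 Derivation of the algorithm

### 4.1 Linear reformulation and certificate

For each function write
$$\nabla f(y)=\nabla f(0)+\mu_fy+(L_f-\mu_f)\nabla\tilde f(y),\qquad \tilde f\in\mathcal F_{0,1},\quad\nabla\tilde f(0)=0.$$
Introduce the unknown $w_f=\nabla\tilde f(x_{a(f)})$ and move $\nabla f(0)$ to the right-hand side. For each pair $(B,a)$ in (W3), introduce an unknown $x_{B,a}$ and the equations $x_{B,a}=B^\top x_a$ and $Bx_{B,a}=H_Bx_a$, where $H_B=BB^\top$.

The extended vector $v$ has $R\le r(2K+1)$ blocks. Apart from the relations defining the $w_f$, it satisfies a linear system
$$\sum_{j\ge0}(M_j\otimes Z_j)v=b',\tag{4}$$
where $Z_0=I$ and $Z_1,Z_2,\dots$ are the matrix and Gram letters. Scalar matrices act on block vectors through the Kronecker product with the identity.

Put $u_f=x_{a(f)}-w_f$ and $\delta_f=1/(12N_f)$. Let $\Pi_{f,\gamma}$ be the symmetric $R\times R$ matrix of the quadratic form
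$$\langle u_f,w_f\rangle+\delta_f\bigl(\|u_f\|^2/\gamma+\gamma\|w_f\|^2\bigr).\tag{5}$$
A pencil $\Phi(Z)=\sum_j\Phi_j\otimes Z_j$ with complex coefficients is *positive* if it is formally self-adjoint and positive semidefinite on every relaxed tuple.

**Lemma 1.** Suppose $N$ has no witness. Then there are finitely many frequencies $\omega_m\in[0,N_1]$, positive pencils $\Phi_m$, real matrices $D,S$, and numbers $q_f\ge0$, $\gamma_f\in[\delta_f,1/\delta_f]$ with the following properties, where $\eta_m=1/(1-\mathrm i\omega_m)$.

- **(C1)** $\Phi_{m,j}=0$ if $j\ge1$ and $Z_j$ is not active at $\omega_m$.
- **(C2)** $\sum_m\operatorname{Re}\Phi_{m,j}=0$ for $j\ge1$.
- **(C3)** $\sum_m\operatorname{Re}(\eta_m\Phi_{m,j})$ equals $DM_j$ for $j\ge1$, and equals $DM_0-S$ for $j=0$.
- **(C4)** $\frac12(S+S^\top)\succeq I+\sum_fq_f\Pi_{f,\gamma_f}$.

By (C3), the preconditioned system is a combination of positive pencils with scalar weights $\eta_m$. We will replace each weight by a filter in time. Conditions (C1) and (C2) will make the terms containing an oracle cancel, except for occasional samples.

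### 4.2 Filters with several sampling rates

Set
$$h=\frac1{24KN_1},\qquad d_k=\lfloor N_1/N_k\rfloor,\qquad\text{so that}\qquad\frac1{48KN_k}\le hd_k\le\frac1{24KN_k}.\tag{6}$$
A *signal* is a sequence indexed by $t\in\mathbb Z$ that vanishes for $t<0$. We identify a constant with the sequence equal to it at all times, including negative ones. Define
$$\langle x,y\rangle_T=\sum_{t\le T}e^{2ht}\langle x_t,y_t\rangle.$$
A map of signals is *causal* if its output at time $t$ depends only on inputs up to time $t$. It is *strictly causal* if it uses only earlier inputs.

**Lemma 2.** There are causal linear maps $\mathcal T_\omega$, $0\le\omega\le N_1$, of complex scalar signals such that:

- **(a)** $\operatorname{Re}\langle x-c,\ \mathcal T_\omega x-c/(1-\mathrm i\omega)\rangle_T\ge0$ for all $x$, $T$ and $c\in\mathbb C$.
- **(b)** The coefficient of $x_t$ in $(\mathcal T_\omega x)_t$ is a number $z_1>0$ independent of $\omega$ and $t$.
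- **(c)** For each $k$ there are a real causal map $\mathcal T^{(k)}$ and real linear functionals $\zeta_{k,n}$ of $x_0,\dots,x_{(n+1)d_k-1}$, all independent of $\omega$. For $\omega\le N_k$, the value $(\mathcal T_\omega x-\mathcal T^{(k)}x)_t$ is a fixed linear combination of the $\zeta_{k,n}(x)$ with $0\le n<\lfloor t/d_k\rfloor$.

### 4.3 A filter for gradients

**Lemma 3.** For each function $f$ and each $\gamma\in[\delta_f,1/\delta_f]$ there is a strictly causal map $\mathcal G_f$ that uses one gradient every $d_f$ steps and satisfies
$$\|\mathcal G_f\alpha-(u^*-\gamma w^*)\|_T^2\le e^{2hd_f}\|\alpha-(u^*+\gamma w^*)\|_T^2$$
for all signals $\alpha$, all $T$, and all pairs with $w^*=\nabla\tilde f(u^*+w^*)$.

Lemmas 1–3 are proved in Appendix A.

## 5 Main results

### 5.1 Algorithm

Use Lemma 3 with $\gamma=\gamma_f$. Define $c_f^\pm\in\mathbb R^R$ by $(c_f^\pm)^\top v=u_f\pm\gamma_fw_f$, and set $\nu_f=q_f/\bigl(\gamma_f(1+e^{2hd_f})\bigr)$.

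**Algorithm 1.** For $t=0,1,2,\dots$:

1. Solve the following equation for $v_t$:
$$Sv_t+\sum_m\operatorname{Re}\bigl[\Phi_m(Z)(\mathcal T_{\omega_m}v)_t\bigr]+\sum_f\nu_f\,c_f^-\otimes\Bigl((c_f^-)^\top v_t-\bigl(\mathcal G_f((c_f^+)^\top v)\bigr)_t\Bigr)=Db'.\tag{7}$$
2. For each $k$ such that $d_k$ divides $t+1$, call oracle $k$. For a matrix, apply its letters to the blocks of the new sample $\zeta_{k,n}(v)$. For a function, advance $\mathcal G_f$.

The output is the $x$-part of the last $v_t$.

Step 1 needs no calls. It forms a linear combination of stored vectors, with scalar coefficients independent of the instance.

**Theorem 1.** Suppose $N$ has no witness. Then there is a constant $C$, depending only on the class and $N$, such that Algorithm 1 reaches every relative error $\varepsilon\in(0,1)$ with
$$O\bigl(rK^2N_k\log(C/\varepsilon)\bigr)$$
calls to oracle $k$, for all $k$ simultaneously. The implied constant is absolute.

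The proof is in Appendix B.

### 5.2 Lower bounds

**Theorem 2.** Let Assumption 2 hold, and let $N$ have a dyadic witness. For every randomized method making at most $T_k$ calls to oracle $k$, there is an instance with quadratic functions and $x^*\ne0$ on which
$$\mathbb E\|\hat x-x^*\|^2\ge\frac14\exp\Bigl(-4096\sum_{k=1}^K\frac{T_k+1}{N_k}\Bigr)\|x^*\|^2.$$

The proof is in Appendix C. Apply Theorem 2 to the budget $4096KN$ with $T_k=N_k\log(C/\varepsilon)$. The resulting bound $\varepsilon/(4eC)$ exceeds $\varepsilon^2$ for small $\varepsilon$. So for one-sided classes, with $c$ an absolute constant,
$$N\text{ is attainable}\ \Longrightarrow\ 4096KN\text{ has no witness}\ \Longrightarrow\ c\,rK^3N\text{ is attainable}.$$

The existence of a dyadic witness is a semidefinite feasibility problem with $O(1+\log N_1)$ copies of the promises (Appendix A.1). If it is feasible, Theorem 2 applies. Otherwise Theorem 1 applies.

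### 5.3 Exponents and decidability

**Theorem 3.** Consider one-sided classes of a fixed shape whose scalar coefficients are semialgebraic functions of $\kappa$, and let $\kappa\to\infty$.

- **(a)** Let a call to oracle $k$ have a semialgebraic price $\tau_k(\kappa)>0$. Suppose some budget is attainable for each large $\kappa$. Then
$$\inf\Bigl\{\sum_k\tau_kN_k:\ N\text{ attainable}\Bigr\}=\Theta(\kappa^\alpha)$$
for a rational $\alpha$. A deterministic method reaches relative error $\varepsilon$ at cost $O(\kappa^\alpha\log(\kappa/\varepsilon))$. If the defining formulas have rational coefficients, $\alpha$ is computable from them.
- **(b)** Let $n_k(\kappa)\ge1$ be semialgebraic. Suppose a randomized method reaches relative error $1/4$ with $\kappa^{o(1)}n_k(\kappa)$ calls to each oracle $k$. Then a deterministic method reaches relative error $\varepsilon$ with $O(n_k(\kappa)\log(\kappa/\varepsilon))$ calls.

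Part (b) removes, for example, the extra logarithms that come from solving inner subproblems inexactly.

**Theorem 4.** Without Assumption 2, no algorithm can take a rational description of a family of classes and distinguish these two cases:

- every instance can be solved with no calls;
- every attainable budget has an entry of size $\Omega(\sqrt\kappa)$.

Both theorems are proved in Appendix D.

## 6 Examples

• **Network equations.** Consider
$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad x=Wy+b,\qquad W=W^\top,\quad 0\preceq W\preceq I,\tag{8}$$
through the system $x-Wy=b$, $\lambda=\nabla f(x)$, $\nabla g(y)+W\lambda=0$. Put $\kappa_f=L_f/\mu_f$ and $\kappa_g=L_g/\mu_g$.

**Proposition 1.** Let $\mu_f\ge4\mu_g>0$, $L_f\ge4L_g$ and $\kappa_f,\kappa_g\ge2$. Up to absolute constants, a budget is attainable for (8) if and only if
$$N_f\gtrsim\sqrt{\kappa_f},\qquad N_g\gtrsim\sqrt{\kappa_g},\qquad N_W\gtrsim\sqrt{\kappa_f}\Bigl(\frac{\mu_f}{\mu_g}\Bigr)^{1/4}+\sqrt{\kappa_g}\Bigl(\frac{L_f}{L_g}\Bigr)^{1/4}.$$

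Accelerated gradient descent on the reduced objective uses about $\sqrt{L_f/\mu_g}$ products per unit of $\log(1/\varepsilon)$. For bounded $\kappa_f$ and $\kappa_g$, the optimum is the square root of that number. For known isotropic quadratic costs, this improvement can also be seen from the preconditioner of Pearson and Wathen (2012).

If $f$ and $g$ are separable and $W$ is a gossip matrix, the upper bound counts communication rounds. The lower bound concerns general matrices $W$ accessed by products.

• **Decentralized coupled constraints.** The gossip gap is not one-sided, so Theorem 2 does not cover it. Theorem 1 still applies, and a short calculation recovers the known upper bound.

**Proposition 2 (Yarmoshik et al., 2025).** For (1) on a network, a constant multiple of $(\sqrt{\kappa_f},\sqrt{\kappa_f\kappa_A},\sqrt{\kappa_f\kappa_A\kappa_W})$ is attainable for rounds of gradients, local products and communications.

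Both propositions are proved in Appendix E.

## References

- S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
- D. Burns, N. Levenberg, S. Ma'u. Pluripotential theory for convex sets in $\mathbb R^N$. *Math. Z.*, 2005.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.
- R. Cleve, R. Mittal. Characterization of binary constraint system games. *ICALP*, 2014.
- M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.
- Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. arXiv:2101.09740, 2021.
- Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 2014.
- L. Ephremidze, I. Spitkovsky, E. Lagvilava. Rank-deficient spectral factorization and wavelets completion problem. *Int. J. Wavelets Multiresolut. Inf. Process.*, 2015.
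- A. Fettweis. Wave digital filters: theory and practice. *Proc. IEEE*, 1986.
- O. Güler. New proximal point algorithms for convex minimization. *SIAM J. Optim.*, 1992.
- J. W. Helton, I. Klep, S. McCullough, J. Volčič. Noncommutative polynomials describing convex sets. *Found. Comput. Math.*, 2021.
- D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136, 2022.
- D. Kovalev, E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization. arXiv:2411.14601, 2024.
- G. Lan, Y. Ouyang. Accelerated gradient sliding for structured convex optimization. arXiv:1609.04905, 2016.
- L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
- J. Miller, C. Scherer, F. Jakob, A. Iannelli. Structure, analysis, and synthesis of first-order algorithms. arXiv:2603.24795, 2026.
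- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- E. Obzherin et al. Decentralized optimization with cross-coupled mixed affine constraints. arXiv:2609.33021, 2026.
- I. Ozaslan, T. Georgiou, M. Jovanović. Automated algorithm design via Nevanlinna–Pick interpolation. arXiv:2509.21416, 2025.
- J. Pearson, A. Wathen. A new approximation of the Schur complement in preconditioners for PDE-constrained optimization. *Numer. Linear Algebra Appl.*, 2012.
- A. Salim, L. Condat, D. Kovalev, P. Richtárik. An optimal algorithm for strongly convex minimization under affine constraints. *AISTATS*, 2022.
- W. Slofstra. The set of quantum correlations is not closed. *Forum Math. Pi*, 2019.
- D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, D. Kovalev. Decentralized optimization with coupled constraints. *ICLR*, 2025. arXiv:2407.02020.
- D. Yarmoshik, N. T. Nguyen, A. Rogozin, A. Gasnikov. Decentralized optimization with mixed affine constraints. arXiv:2602.04479, 2026.

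# Appendix

## A Missing proofs from Section 4

### A.1 Proof of Lemma 1

We first turn the inequalities (5) into a Hessian polynomial.

**Lemma 4.** Let $N\ge1$ and $\delta=1/(12N)$. Suppose real vectors $u,w$ satisfy
$$\langle u,w\rangle+\delta(\|u\|^2/\gamma+\gamma\|w\|^2)\ge0\qquad\text{for all }\gamma\in[\delta,1/\delta].$$
Then there is a real quadratic polynomial $X(s)=X(-s)^\top$ with $X(1)(u+w)=w$ and $0\preceq X(\mathrm i\omega)\preceq I$ for $|\omega|\le N$.

*Proof.* If $\xi=u+w$ is zero, the case $\gamma=1$ forces $u=w=0$, and $X=0$ works. Otherwise scale so that $\|\xi\|=1$. Exchanging $u$ with $w$ and $X$ with $I-X$, we may assume $\|w\|\le\|u\|$. Write $w=x\xi+y\xi^\perp$ with $\xi^\perp$ a unit vector orthogonal to $\xi$, $y\ge0$ and $x\le\frac12$.

Put $\Delta=-\langle u,w\rangle=x^2+y^2-x$ and $\tau=6\delta=1/(2N)$. We claim that $\Delta\le\tau y+\tau^2$. We may assume $\Delta>0$.

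- Since $\|u\|^2+\|w\|^2=1+2\Delta$, the case $\gamma=1$ gives $\Delta\le2\delta$. Hence $\|u\|^2\le2$ and $\|w\|\le1$.
- The case $\gamma=1/\max(\|w\|,\delta)$ gives $\Delta\le3\delta\max(\|w\|,\delta)$.
- If $x<0$, then $|x|\le\Delta$. If $x\ge0$, then $x^2\le x(1-x)<y^2$. In both cases $\|w\|\le2y+\Delta$.

Together these give $\Delta\le6\delta y+9\delta^2$, which proves the claim.

Let $y'=\max(y-\tau,0)$ and $w'=x\xi+y'\xi^\perp$. Considering $y\ge\tau$ and $y<\tau$ separately,
$$\|w'-\xi/2\|^2=\tfrac14+\Delta-(y^2-y'^2)\le\tfrac14+2\tau^2\le(\tfrac12+2\tau^2)^2.$$
In the plane of $\xi$ and $\xi^\perp$, choose a multiple $C$ of a reflection and a skew matrix $J$, both of norm at most one, with
$$(\tfrac12+2\tau^2)C\xi=w'-\xi/2,\qquad\tau J\xi=w-w'.$$
Extend both by zero. If $y=0$, take $C$ scalar and $J=0$ instead. In either case $CJ=-JC$. Set
$$X(s)=\tfrac12I+(\tfrac12+2\tau^2s^2)C+s\tau J.$$
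Then $X(1)\xi=w$. For $2\tau|\omega|\le1$,
$$\|X(\mathrm i\omega)-\tfrac12I\|^2\le(\tfrac12-2\tau^2\omega^2)^2+\tau^2\omega^2\le\tfrac14.\qquad\square$$

**Moments.** For a relaxed tuple and complex vectors $v_1,\dots,v_R$, put $G_j(a,a')=v_a^*Z_jv_{a'}$ on compatible entries and zero elsewhere. Let $\mathcal C$ be the set of all such tuples $G=(G_j)_{j\ge0}$. Write $P\bullet Q=\sum_{a,a'}P_{aa'}Q_{aa'}$, and let $j^*$ index the adjoint letter. A self-adjoint pencil is positive exactly when $\Phi\bullet G:=\sum_j\Phi_j\bullet G_j\ge0$ on $\mathcal C$.

Direct sums show that $\mathcal C$ is a convex cone. Compression to the span of the $v_a$ gives two further facts.

1. The slice $\operatorname{tr}G_0=1$ is compact, and $G_0=0$ implies $G=0$. This uses Assumption 1.
2. Suppose $G\in\mathcal C$, and vectors $\bar v_a$ span their spaces and have Gram matrix $G_0$. Then a unique relaxed tuple of matrix and Gram letters on those spaces has moments $G$.

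The cone $\mathcal C$ is described by $G_0\succeq0$ and the inequalities of a relaxed tuple, with each letter replaced by its moment matrix. Indeed, if $G_0=V^*V$ with $V$ of full row rank, the norm bounds force $G_j=V^*Z_jV$, and the inequalities pass to $Z$ by congruence.

If Hessian letters are retained, the same substitution makes (W2) and (W3) linear in the moments. It turns (W1), at each frequency, into a linear matrix inequality. This is the semidefinite program mentioned in Section 5.2.

**An infeasible moment problem.** Consider real quadratic polynomials $G_j(s)$ with $G_{j^*}(s)=G_j(-s)^\top$, where $G_0$ is constant and has trace one. Impose:

- **(M1)** $\sum_jG_j(1)M_j^\top=0$.
- **(M2)** For each $\omega\in[0,N_1]$, some element of $\mathcal C$ agrees with $G(\mathrm i\omega)$ on the identity and on the active letters.
- **(M3)** $\Pi_{f,\gamma}\bullet G_0\ge0$ for all $f$ and all $\gamma\in[\delta_f,1/\delta_f]$.

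A solution would give a witness. To see this, choose real spanning vectors $\bar v_a$ with Gram matrix $G_0$. All letters are active at $\omega=0$ and $\omega=1$, and these two values determine a real quadratic polynomial. By fact 2, the $G_j(s)$ are therefore moments of real quadratic polynomials $Z_j(s)$. These satisfy (W1), with negative frequencies obtained by conjugation.

By (M1), each residual of the homogeneous system (4) at $s=1$ is orthogonal to a spanning set, so it vanishes. Lemma 4 and (M3) supply $X_f=\mu_fI+(L_f-\mu_f)X$. Thus (W2) and (W3) hold. Finally $\bar x\ne0$, because the auxiliary blocks are linear images of $\bar x$.

So (M1)–(M3) are infeasible. Condition (M2) at $\omega=0,1$ defines a compact set, and every other condition is closed. Hence finitely many frequencies $\omega_m$, including $0$ and $1$, and finitely many $\gamma$, including $1$, already give infeasibility.

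**Separation.** Drop the trace normalization. Consider the linear space of all lists $((G^m)_m,(\sigma_{f,\gamma}))$ that arise from some $G(\cdot)$ satisfying (M1) in the following way:

- $G^m$ agrees with $G(\mathrm i\omega_m)$ on the identity and on the active letters;
- $\sigma_{f,\gamma}=\Pi_{f,\gamma}\bullet G_0$.

This space meets the cone $\prod_m\mathcal C\times\prod_{f,\gamma}\mathbb R_+$ only at zero, and the cone has a compact base. So some linear functional vanishes on the space and is strictly positive on the nonzero points of the cone. Write it as
$$\sum_m\Psi_m\bullet G^m+\sum_{f,\gamma}q_{f,\gamma}\sigma_{f,\gamma},$$
with self-adjoint pencils $\Psi_m$.

Inactive coordinates are unrestricted in the linear space, so $\Psi_m$ has zero coefficients there. The functional vanishes whenever (M1) holds, so there is a real compatible $D$ such that, for every $G(\cdot)$,
$$\sum_m\Psi_m\bullet G(\mathrm i\omega_m)+\sum_{f,\gamma}q_{f,\gamma}\Pi_{f,\gamma}\bullet G_0=\sum_j(DM_j)\bullet G_j(1).\tag{9}$$
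For $j\ge1$ parametrize
$$G_j(s)=\tfrac{1+s}2\hat G_j+\tfrac{1-s}2\hat G_{j^*}^\top+(1-s^2)Y_j,\qquad Y_{j^*}=Y_j^\top,$$
with arbitrary real compatible $\hat G_j$. Comparing the coefficients of $\hat G_j$, $Y_j$ and $G_0$ in (9) gives
$$\sum_m\operatorname{Re}\bigl((1+\mathrm i\omega_m)\Psi_{m,j}\bigr)=DM_j,\qquad\sum_m(1+\omega_m^2)\operatorname{Re}\Psi_{m,j}=0\qquad(j\ge1),$$
$$\tfrac12\bigl(DM_0+(DM_0)^\top\bigr)=\sum_m\operatorname{Re}\Psi_{m,0}+\sum_{f,\gamma}q_{f,\gamma}\Pi_{f,\gamma}.$$

By strict positivity, we can subtract a small multiple of $I$ from one $\Psi_{m,0}$ and keep that pencil positive. Rescale everything so that this multiple is $I$. Set $\Phi_m=(1+\omega_m^2)\Psi_m$ and define $S$ by (C3). Then (C1)–(C3) hold.

The imaginary part of $\Psi_{m,0}$ is skew, so the symmetric part of $S$ is $I+\sum q_{f,\gamma}\Pi_{f,\gamma}$. Let $q_f=\sum_\gamma q_{f,\gamma}$, and let $\gamma_f$ be the corresponding weighted mean of the $\gamma$. Convexity of $1/\gamma$ gives (C4). $\square$

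### A.2 Proof of Lemma 2

Divide time into blocks $\{nd,\dots,(n+1)d-1\}$. Let $\varpi_n$ be the sum of $e^{2ht}$ over block $n$, and let $\bar x_n$ be the average of $x$ over that block with these weights. Define
$$(\mathsf S_dx)_t=e^{-hd}\,\bar x_{\lfloor t/d\rfloor-1}.$$
Since $\varpi_{n+1}=e^{2hd}\varpi_n$, Jensen's inequality gives
$$\|\mathsf S_dx-e^{-hd}c\|_T^2\le\sum_{n<\lfloor T/d\rfloor}\varpi_n\|\bar x_n-c\|^2\le\|x-c\|_T^2.\tag{10}$$

**Parameters.** Put $\tau_l=\tanh(hd_l/2)$ and $z_l=4K\tau_l$. Fix $\omega$, and let $k$ be the largest index with $N_k\ge\omega$. With superscripts denoting stages, define
$$\eta^0=\frac1{1-\mathrm i\omega},\qquad\eta^l=\frac{\eta^{l-1}-z_l\tau_l}{1-\eta^{l-1}/(4K)}\qquad(1\le l\le k).$$

We claim that $\operatorname{Re}\eta^l\ge0$. We have $|\eta^0|^2=\operatorname{Re}\eta^0\ge1/(2N_k^2)$, so $\eta^0$ lies in the disc with real diameter $[1/(4N_k^2),2]$. By (6), $z_l\tau_l\le1/(4KN_k^2)$ for $l\le k$.

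Suppose a disc has real diameter $[\alpha,\beta]$ with $\alpha\ge z_l\tau_l$ and $\beta<4K$. The $l$-th Möbius map sends it to a disc with real diameter $[\alpha',\beta']$, where
$$\alpha'\ge\alpha-z_l\tau_l,\qquad1/\beta'\ge1/\beta-1/(4K).$$
These estimates keep the hypotheses valid for all $k\le K$ steps, which proves the claim.

**The filter.** Given $x^0=x$, define signals by
$$z_lx^l+y^l=\mathsf S_{d_l}(z_lx^{l-1}+y^{l-1}),\qquad z_lx^{l-1}-y^{l-1}=z_lx^l-y^l\qquad(1\le l\le k),\tag{11}$$
together with $y^k=\eta^kx^k$. Set $\mathcal T_\omega x=y^0$.

At time $t$, the outputs of the $\mathsf S_{d_l}$ are known from the past. Since $z_k+\eta^k\ne0$, they determine $(x_t^k,y_t^k)$, then $(x_t^{k-1},y_t^{k-1})$, and so on down to $z_1x_t^0-y_t^0$. So the solution exists, is unique and causal, and satisfies (b).

**Property (a).** The recursion for $\eta^l$ is equivalent to
$$\frac{z_l-\eta^{l-1}}{z_l+\eta^{l-1}}=e^{-hd_l}\,\frac{z_l-\eta^l}{z_l+\eta^l}.$$
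So there are constants $c^0=c,c^1,\dots,c^k$ such that the constant sequences $(c^l,\eta^lc^l)$ solve (11). Put $\tilde x^l=x^l-c^l$ and $\tilde y^l=y^l-\eta^lc^l$.

Use (10), (11) and the identity $4z\operatorname{Re}(\bar xy)=|zx+y|^2-|zx-y|^2$. They give
$$\operatorname{Re}\langle\tilde x^{l-1},\tilde y^{l-1}\rangle_T\ge\operatorname{Re}\langle\tilde x^l,\tilde y^l\rangle_T.$$
At $l=k$ the right side equals $\operatorname{Re}\eta^k\,\|\tilde x^k\|_T^2\ge0$. This proves (a).

**Property (c).** Let $\omega\le N_l$, so that $l\le k$. Define $\mathcal T^{(l)}$ by keeping stages $1,\dots,l-1$ and ending with $y^{l-1}=z_lx^{l-1}$. In this shorter system, let $\zeta_{l,n}(x)$ be the average of $z_lx^{l-1}+y^{l-1}$ over block $n$ of length $d_l$. These objects are real and do not depend on $\omega$.

Suppose $\zeta_{l,n}(x)=0$ for all $n<\lfloor t/d_l\rfloor$. Then the signals of the shorter system, extended by zero at stages $l,\dots,k$, solve (11) up to time $t$. By uniqueness, $(\mathcal T_\omega x-\mathcal T^{(l)}x)_t=0$. A linear functional that vanishes on the common kernel of finitely many others lies in their span. $\square$

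### A.3 Proof of Lemma 3

First let $\gamma\ge1$. Put $\theta=1/\gamma$ and $d=d_f$. Set $p_n=0$ for $n<0$ and iterate
$$\xi_n=(1-\theta)p_{n-1}+\theta\bar\alpha_n,\qquad g_n=\nabla\tilde f(\xi_n),\qquad p_n=\xi_n-g_n.$$
Let $u_n=\bar\alpha_n-\gamma g_n$, so that $\theta u_n=p_n-(1-\theta)p_{n-1}$. The filter outputs $u_n-\gamma g_n$ throughout block $n+1$.

A convex $1$-smooth function is the Moreau envelope of a closed convex function $\phi$. Hence $g_n\in\partial\phi(p_n)$ and $w^*\in\partial\phi(u^*)$. The convex function
$$V(p)=\phi(p)-\phi(u^*)-\langle w^*,p-u^*\rangle$$
is nonnegative and has subgradient $g_n-w^*$ at $p_n$. Therefore
$$\theta\langle g_n-w^*,u_n-u^*\rangle=\langle g_n-w^*,\ p_n-(1-\theta)p_{n-1}-\theta u^*\rangle\ge V(p_n)-(1-\theta)V(p_{n-1}).$$

By (6), $\theta\ge\delta_f\ge2hd$, so $(1-\theta)e^{2hd}\le1$. Multiplying by $\varpi_n$ and summing over $n<\lfloor T/d\rfloor$ thus gives a nonnegative total. Equivalently,
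$$\sum_n\varpi_n\|u_n-\gamma g_n-(u^*-\gamma w^*)\|^2\le\sum_n\varpi_n\|\bar\alpha_n-(u^*+\gamma w^*)\|^2.$$
The delay of one block costs the factor $e^{2hd}$, and (10) finishes this case.

For $\gamma<1$, apply the construction to $\frac12\|\cdot\|^2-\tilde f$, which exchanges $u^*$ and $w^*$. Use the parameter $1/\gamma$ and the input $\alpha/\gamma$, and multiply the output by $-\gamma$. $\square$

## B Proof of Theorem 1

**Calls.** Let $Z_j$ belong to oracle $k$. Its input in (7) is $\sum_m\operatorname{Re}(\Phi_{m,j}\mathcal T_{\omega_m})v$. By (C1), only frequencies $\omega_m\le N_k$ occur. By (C2), we may subtract the real map $\mathcal T^{(k)}$ from every $\mathcal T_{\omega_m}$.

Lemma 2(c) then expresses this input as a linear combination of blocks of earlier samples $\zeta_{k,n}(v)$. Applying all letters of the oracle to a sample costs at most $6R$ calls. So $T$ steps need $O(RT/d_k)=O(rK^2N_k\,hT)$ calls, plus one initial gradient for each function.

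**Solvability.** By Lemma 2(b) and (C2), the coefficient of $v_t$ in (7) is the known scalar matrix
$$S+z_1\sum_m\operatorname{Re}\Phi_{m,0}+\sum_f\nu_fc_f^-(c_f^-)^\top.$$
The middle term is positive semidefinite. To see this, sum the positive pencils on an instance with nonzero spaces and use (C2).

Direct expansion gives
$$\frac{\nu_f}2\Bigl(e^{2hd_f}\|u+\gamma_fw\|^2-\|u-\gamma_fw\|^2\Bigr)=q_f\Bigl[\langle u,w\rangle+\frac{\tanh(hd_f)}2\Bigl(\frac{\|u\|^2}{\gamma_f}+\gamma_f\|w\|^2\Bigr)\Bigr],\tag{12}$$
and the right side is at most $q_f$ times the form (5). Hence $q_f\Pi_{f,\gamma_f}+\nu_fc_f^-(c_f^-)^\top\succeq0$. By (C4), the coefficient of $v_t$ has symmetric part at least $I$, so it is invertible.

**Convergence.** Let $v^*$ be the extended solution and $e_t=v_t-v^*$. Let $o_t$ be the left side of (7). Then $o_t=Db'$ for $t\ge0$ and $o_t=0$ for $t<0$. For $T\ge0$ it follows that
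$$\langle e,o-Db'\rangle_T=\frac{\langle v^*,Db'\rangle}{e^{2h}-1}.$$
By (4) and (C3),
$$Db'=Sv^*+\sum_m\operatorname{Re}(\eta_m\Phi_m(Z))v^*.$$
We bound the three kinds of terms in $\langle e,o-Db'\rangle_T$ from below.

1. Write $\Phi_m(Z)=\sum_l\psi_l\psi_l^*$ and apply Lemma 2(a) to each scalar signal $\psi_l^*v_t$. This shows that each pencil contributes a nonnegative amount.
2. For a gradient term, use $\langle a,a-a'\rangle\ge\frac12(\|a\|^2-\|a'\|^2)$, Lemma 3 and (12). The contribution is at least $-q_f\langle e,\Pi_{f,\gamma_f}e\rangle_T$.
3. By (C4), the term with $S$ contributes at least $\|e\|_T^2+\sum_fq_f\langle e,\Pi_{f,\gamma_f}e\rangle_T$.

Adding these bounds,
$$e^{2hT}\|v_T-v^*\|^2\le\|e\|_T^2\le\frac{\langle v^*,Db'\rangle}{2h}.\tag{13}$$
By (4) and Assumption 1, both $\|v^*\|$ and $\|b'\|$ are at most a class constant times $\|x^*\|$. Taking $T=\lceil h^{-1}\log(C/\varepsilon)\rceil$ for a suitable $C\ge3$ completes the proof. $\square$

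## C Proof of Theorem 2

We turn the witness into banded matrices, with a smaller bandwidth for oracles that have a larger budget. In this appendix, set
$$n=\lfloor\log_2N_1\rfloor,\qquad h=2^{-n-1},\qquad\rho=1-h.$$
The degree of a Laurent polynomial is the largest absolute value of its exponents.

### C.1 A partition of unity

**Lemma 5.** There are Laurent polynomials $p_\omega(z)$, $\omega\in\{0,\pm1,\pm2,\pm4,\dots,\pm2^n\}$, that are nonnegative on $|z|=1$, sum to one, and have these properties.

- If $|\omega|\ge2$, then $p_\omega(\rho)=0$ and $\deg p_\omega\le512/(h|\omega|)$.
- Both $\sum_\omega(\mathrm i\omega)p_\omega$ and $\sum_\omega(\mathrm i\omega)^2p_\omega$ equal $1$ at $\rho$ and have degree at most $512/(hN_1)$.

*Proof.* Put
$$u=(z-\rho)(z^{-1}-\rho),\qquad U=u/h^2,\qquad\sigma=\frac{z-z^{-1}}{\rho-\rho^{-1}}.$$
On the unit circle, $h^2\le u\le4$, the value $\sigma$ is purely imaginary, and $|\sigma|\le\sqrt U$.

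For $d$ a power of two, define a polynomial $\psi_d$ of degree $d-1$ in $u$ by
$$\psi_d=\frac{\sin^2d\varphi}{d^2\sin^2\varphi},\qquad u=4\sin^2\varphi.$$
It equals $1$ at $u=0$. For $0<u\le4$, the identity $\psi_{2d}=\psi_d\cos^2d\varphi$ and the bound $\sin^2d\varphi\le\min(1,d^2u/4)$ give
$$0\le\psi_{2d}\le\psi_d\le\min\Bigl(1,\frac4{d^2u}\Bigr),\qquad1-\psi_d\le\frac{d^2u}{12}.$$

For $0\le m\le n$, let $d_m=64/(h2^m)$ and $\chi_m=\psi_{d_m}^2$. Put $\chi_{-1}=0$ and $F(t)=2t-t^2$. Define
$$\theta'_m=\chi_m-\chi_{m-1},\qquad\theta_m=F(\chi_m)-F(\chi_{m-1})=\theta'_m(2-\chi_m-\chi_{m-1}),$$
$$p_{\pm2^m}=\frac12\Bigl[\frac{256U\theta'_m-\theta_m}{4^m}\pm\frac{\sigma\theta_m}{\mathrm i\,2^m}\Bigr],\qquad p_0=1-\sum_{\omega\ne0}p_\omega.$$

Write $x_m=d_m^2u=64^2U/4^m$. For $m\ge1$, on the circle,
$$2-\chi_m-\chi_{m-1}\le2\min(1,x_m)\le128\sqrt U/2^m.$$
The final bound also holds for $m=0$, because $U\ge1$. Thus
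$$\theta_m(1+2^m|\sigma|)\le(2+128U)\theta'_m\le256U\theta'_m,$$
which gives $p_{\pm2^m}\ge0$.

The $x_m$ form a geometric progression with ratio $1/4$. Hence
$$\sum_{\omega\ne0}p_\omega\le\frac1{16}\sum_mx_m\chi_m\le\frac1{16}\sum_m\min\Bigl(x_m,\frac{16}{x_m}\Bigr)\le\frac23,$$
so $p_0\ge0$.

The two moments telescope to $\sigma F(\chi_n)$ and $F(\chi_n)-256U\chi_n$. Their degrees are at most $4d_n\le512/(hN_1)$, and $\deg p_{\pm2^m}\le8d_m$. At $z=\rho$ we have $u=0$, $\sigma=1$, and $\chi_m=1$ for all $m\ge0$. This gives the stated values. $\square$

### C.2 Example matrices

Let $Z^\omega$ be the relaxed tuple given by (W1), and set
$$\tilde Z(z)=\sum_\omega p_\omega(z)Z^\omega.$$
By convexity, this is a relaxed tuple at every point of the unit circle. For a letter of oracle $k$,
$$\tilde Z(z)=\sum_\omega p_\omega(z)Z(\mathrm i\omega)+\sum_{|\omega|>N_k}p_\omega(z)\bigl(Z^\omega-Z(\mathrm i\omega)\bigr).$$
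Since $Z(s)$ is quadratic, Lemma 5 gives $\tilde Z(\rho)=Z(1)$ and $\deg\tilde Z\le512/(hN_k)$.

Next we make the Gram letters exact. Write $Q^\sharp(z)=Q(1/\bar z)^*$. We use the matrix Fejér–Riesz theorem in the following form (Ephremidze et al., 2015).

> A matrix Laurent polynomial of degree at most $\Delta$ that is positive semidefinite on the unit circle equals $QQ^\sharp$ for a possibly rectangular matrix polynomial $Q$ of degree at most $\Delta$. Moreover, $Q$ can be chosen with full column rank throughout the open unit disc.

Process the Gram letters in increasing order of the index of their space. For $B:\mathcal H_{\ell'}\to\mathcal H_\ell$, factor
$$\tilde H_B-\tilde B\tilde B^\sharp=QQ^\sharp.$$
By (W3) and injectivity of $Q(\rho)$, we have $Q^\sharp(\rho)\bar x_a=0$ for each block in $\mathcal H_\ell$.

Take the direct sum with a constant relaxed tuple supported on $\mathcal H_{\ell'}$, with one dimension for each column of $Q$. Such a tuple exists by Assumption 1, using compression and direct sums. Now replace $\tilde B$ by $[\tilde B\ \ Q]$.

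The new tuple is relaxed, because $B$ enters no promise directly, and it satisfies $\tilde H_B=\tilde B\tilde B^\sharp$. At $z=\rho$, every letter acts on the $\bar x_a$, extended by zero, as it did before. Later steps enlarge only spaces of index greater than $\ell$, so they preserve this equality.

At the end, all original promises hold on the unit circle. The vector $\bar x$ solves the homogeneous system at $z=\rho$. Letters of oracle $k$ have degree at most
$$\Delta_k=\lfloor1024/(hN_k)\rfloor.$$

### C.3 Deriving the lower bound

Let $\mathsf U$ be the cyclic shift on $\mathbb R^P$, given by $(\mathsf Uy)_t=y_{t+1}$. Tensor every space with $\mathbb R^P\otimes\mathbb R^M$, use the operators $\tilde Z(\mathsf U)\otimes I$, and regard complex spaces as real ones. Diagonalizing $\mathsf U$ shows that the promises hold. Each function is the quadratic form with the corresponding Hessian, so its values reveal nothing beyond its gradients.

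Let $\pi=(1,\rho,\dots,\rho^{P-1})$. Plant the solution $x^*=\bar x\otimes\pi\otimes e_1$ and define $b$ by (3).

Let $\mathcal K_\Lambda\subset\mathbb R^P$ be the span of the first $\Lambda$ and the last $\Lambda$ coordinate vectors. Away from these ends, $\tilde Z(\mathsf U)$ acts on the planted vector as $\tilde Z(\rho)$. So, viewing vectors as matrices with rows in $\mathbb R^P\otimes\mathbb R^M$, the rows of $b$ lie in $\mathcal K_{\max_k\Delta_k}\otimes e_1$.

Rotate the instance by a Haar-distributed orthogonal map $O$ of $\mathbb R^P\otimes\mathbb R^M$, the same in all spaces. Fix the random seed of the method. Let $g_1,g_2,\dots$ be independent standard Gaussian $P\times M$ matrices, and let $\mathcal R_q\subset\mathbb R^M$ be the span of the rows of the first $q$ of them.

We sample $O$ gradually. At each moment it has been revealed on a subspace
$$\mathcal S=\mathcal K_\Lambda\otimes e_1+\mathbb R^P\otimes\mathcal R_q.$$
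The revealed data determine everything the method has seen. Conditionally on them, $O$ is uniform among orthogonal maps with the given restriction to $\mathcal S$. Initially $\Lambda=\max_k\Delta_k$ and $q=0$.

1. Take a row $y$ of a query, and let $y_\perp$ be its component orthogonal to $O\mathcal S$. Conditionally, $O^\top y_\perp$ is uniform on a sphere in $\mathcal S^\perp$. Generate it by projecting $g_{q+1}$ onto $\mathcal S^\perp$ and rescaling.
2. Increase $q$ by one and reveal $O$ on the enlarged $\mathcal S$. Now $O^\top y\in\mathcal S$.
3. After all rows of a query to oracle $k$ have been processed, increase $\Lambda$ by $\Delta_k$ and reveal $O$ again. Because the operator is banded, the unrotated answer has its rows in the new $\mathcal S$. The answer is therefore determined.

Process the rows of the output by steps 1 and 2 as well. At the end,
$$\Lambda\le\bar\Lambda=\sum_k(T_k+1)\Delta_k,$$
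and $q$ is at most a number $\bar q$ independent of $P$ and $M$.

The projection onto $\mathcal K_{\bar\Lambda}^\perp\otimes\mathcal R_{\bar q}^\perp$ annihilates $\mathcal S$. Therefore
$$\frac{\|\hat x-x^*\|^2}{\|x^*\|^2}\ge\frac{\operatorname{dist}^2(\pi,\mathcal K_{\bar\Lambda})}{\|\pi\|^2}\,\operatorname{dist}^2(e_1,\mathcal R_{\bar q}).$$
For large $P$, the first factor is at least $\frac12\rho^{2\bar\Lambda}\ge\frac12e^{-4h\bar\Lambda}$. The second has expectation $1-P\bar q/M$, which is at least $\frac12$ for large $M$. Averaging over the seed and fixing a suitable $O$ proves the theorem. $\square$

## D Proofs of Theorems 3 and 4

**Proof of Theorem 3.** We use three standard facts of real algebraic geometry (Basu et al., 2006; van den Dries, 1998).

- Quantifiers over the reals can be eliminated effectively.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
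- A positive semialgebraic function of $\kappa$ is asymptotic to $c\kappa^\alpha$, with $c>0$ and $\alpha$ rational.

Compress a witness to the span of the vectors $\bar x_a$ and $B(-1)^\top\bar x_a$. This preserves (W1)–(W3), so total dimension $r(2K+1)$ suffices. The statement "$N$ has no witness" is thus a first-order formula in $\kappa$ and $N$. Hence
$$c(\kappa)=\inf\Bigl\{\sum_k\tau_kN_k:\ N\text{ has no witness}\Bigr\}$$
is semialgebraic. By Section 5.2, it is within a constant factor of the optimal cost. This gives the rational exponent.

To compute the exponent, obtain a nonzero polynomial that vanishes on the graph of $c$. Its Newton polygon gives finitely many candidates. For each candidate $\alpha$, the statement $c(\kappa)=\Theta(\kappa^\alpha)$ is decidable.

It remains to bound the constant $C$ of Theorem 1. Conditions (C2) and (C3) depend on the pencils only through $\sum_m(\Phi_m,\eta_m\Phi_m)$, which lies in a space of fixed dimension. By Carathéodory's theorem for cones, a bounded number of pencils suffices. Certificates of that size form a semialgebraic family.

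Select, semialgebraically in $\kappa$, a budget of cost at most $2c(\kappa)$ together with a certificate. All selected quantities grow at most polynomially. By (13), $\log C=O(\log\kappa)$, which proves (a).

For (b), let the given method make at most $T_k$ calls. Since $1/(4e)>1/16$, Theorem 2 shows that the budget $N_k=4096K(T_k+1)$ has no witness. With prices $\tau_k=1/n_k$, we get $c(\kappa)\le\kappa^{o(1)}$. So $\alpha\le0$, and (a) gives the claim. $\square$

**Proof of Theorem 4.** An *operator solution* of a linear system over $\mathbb Z_2$ assigns a self-adjoint involution to each variable. The involutions of each equation must commute, and their product must be $(-1)^{c}I$, where $c$ is the right-hand side of that equation. It is undecidable whether a given system has an operator solution in some finite positive dimension (Slofstra, 2019, with Cleve and Mittal, 2014).

Given such a system, we build a class on one space. It has symmetric matrices $P$ and $X$, and a symmetric matrix $P_{e,a}$ for each equation $e$ and each satisfying assignment $a$ of its variables. In addition to the bounds of Assumption 1, promise
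$$PP^\top=P,\qquad P_{e,a}P_{e,a}^\top=P_{e,a},\qquad\sum_aP_{e,a}=P,\qquad0\preceq X\preceq P.$$
For each variable $p$, also promise that $\sum_a(-1)^{a_p}P_{e,a}$ is the same for all equations $e$ containing $p$. The system to be solved is $x+\kappa Xx=b$.

Projections whose sum is a projection are mutually orthogonal. So an instance with $P\ne0$ yields an operator solution on the range of $P$. If no operator solution exists, then $X=0$ and $x^*=b$ on every instance.

If one exists, take its joint spectral projections and regard the space as real. Tensor them with an identity, put $P=I$, and set $X=e_1e_1^\top\otimes X'$. This embeds the class $x+\kappa X'x=b$, $0\preceq X'\preceq I$, with all other oracles fixed. That class is one-sided and has the witness $X'(s)=-s^2/\kappa$ for the budget $\sqrt\kappa$. Theorem 2 gives the lower bound. $\square$

## E Proofs for Section 6

Write $Z(s)=Z_0+sZ_1+s^2Z_2$ for each polynomial of a witness. We need two estimates.

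**Hessians.** Suppose $\mu_f>0$ and $N_f^2\ge2\kappa_f$. Taking real and imaginary parts in (W1) gives $\|X_1\|\le L_f/N_f$ and $\|X_2\|\le L_f/N_f^2$. So the symmetric part $\Sigma=X_0+X_2$ of $X_f(1)$ lies between $\frac12\mu_fI$ and $2L_fI$. Hence
$$\|X_f(1)x\|^2\le2\|\Sigma x\|^2+L_f\mu_f\|x\|^2\le6L_f\langle x,\Sigma x\rangle,$$
and therefore
$$\mu_f\|x\|^2+\|X_f(1)x\|^2/L_f\le8\langle x,X_f(1)x\rangle.\tag{14}$$

**Gram letters.** Suppose $H_B\preceq\beta I$ is promised and the oracle has budget $N$. In the same way, $\|B_1\|\le\sqrt\beta/N$, $\|B(1)\|\le4\sqrt\beta$ and $\|H_2\|\le\beta/N^2$.

Let $y$ be a block of the witness in the space of $H_B$, and put $p=B(-1)^\top y$. By (W3), $\langle y,H_B(1)y\rangle=\langle p+2B_1^\top y,p\rangle$. Consequently
$$\langle y,H_B(0)y\rangle\le2\|B(-1)^\top y\|^2+2\beta\|y\|^2/N^2.\tag{15}$$

### E.1 Proof of Proposition 1

The two terms in the bound for $N_W$ are
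$$Q_1=\frac{\sqrt{L_f}}{(\mu_f\mu_g)^{1/4}},\qquad Q_2=\frac{(L_fL_g)^{1/4}}{\sqrt{\mu_g}}.$$

**Upper bound.** Take $N_f=2\sqrt{\kappa_f}$, $N_g=2\sqrt{\kappa_g}$ and $N=N_W=49\max(Q_1,Q_2)$. A witness satisfies
$$x=W(1)y,\qquad\lambda=X_f(1)x,\qquad p:=X_g(1)y=-W(1)\lambda.$$
By (14),
$$\mathcal E:=\mu_f\|x\|^2+\frac{\|\lambda\|^2}{L_f}+\mu_g\|y\|^2+\frac{\|p\|^2}{L_g}\le8\bigl(\langle x,\lambda\rangle+\langle y,p\rangle\bigr)=16\langle W_1y,\lambda\rangle.$$
Since $\mathcal E>0$, both $y$ and $\lambda$ are nonzero. Put
$$\vartheta=\max\bigl(\|x\|/\|y\|,\ \|p\|/\|\lambda\|,\ N^{-2}\bigr).$$

If $\vartheta\le1$, take $\omega=N\sqrt\vartheta\in[1,N]$. Using $\|W_2\|\le N^{-2}$,
$$\langle y,W(\mathrm i\omega)y\rangle=\langle y,x\rangle-(1+\omega^2)\langle y,W_2y\rangle\le3\vartheta\|y\|^2,$$
and the same bound holds for $\lambda$. The Cauchy–Schwarz inequality for $W(\mathrm i\omega)\succeq0$ gives
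$$|\langle W_1y,\lambda\rangle|\le3\sqrt\vartheta\,\|y\|\|\lambda\|/N.$$
If $\vartheta>1$, this inequality follows from $\|W_1\|\le1/N$.

Bound each norm through $\mathcal E$ and use $\sqrt{L_f/\mu_g}\le Q_1^2$. This gives
$$\sqrt\vartheta\,\|y\|\|\lambda\|\le\mathcal E\max(Q_1,Q_2,Q_1^2/N).$$
So $\mathcal E\le\frac{48}{49}\mathcal E$, a contradiction. Theorem 1 applies.

**Lower bounds.** Constant letters satisfy (W1) for every budget, so we treat one oracle at a time.

For $g$, take $W=0$, $X_f=\mu_f$ and $X_g(s)=\mu_g(1-s^2)$. This gives a witness when $1+N_g^2\le\kappa_g$.

For $f$, take $W=1$, $X_g=\mu_g$ and $X_f(s)=\mu_f-(\mu_f+\mu_g)s^2$. This gives a witness when $1+2N_f^2\le\kappa_f$.

For $W$, take $X_f=\operatorname{diag}(f_1,f_2)$, $X_g=\operatorname{diag}(g_1,g_2)$ and
$$W(s)=\begin{pmatrix}a&\sigma s\\-\sigma s&(1-s^2)\sigma^2/a\end{pmatrix},\qquad\sigma^2=\frac{2\mu_g}{L_f},\quad a>0.$$
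Then
$$\det\bigl(X_g+W(1)X_fW(1)\bigr)=(g_1-\sigma^2f_2)(g_2-\sigma^2f_1)+a^2f_1g_2.$$
Put $\chi=1-2/(\kappa_f\kappa_g)\in[\frac12,1)$. The determinant vanishes for each of these choices:

1. $(f_1,f_2,g_1,g_2)=(\mu_f,L_f,\mu_g,L_g)$ and $a^2=\chi\mu_g/\mu_f$;
2. $(f_1,f_2,g_1,g_2)=(L_f,\mu_f,L_g,\mu_g)$ and $a^2=\chi L_g/L_f$.

In both cases $a\le\frac12$. The matrix $W(\mathrm i\omega)$ has determinant $\sigma^2>0$ and positive trace. Its trace is at most one when $1+\omega^2\le a/(2\sigma^2)$. In case $l$, this threshold equals $\sqrt\chi\,Q_l^2/4$. Theorem 2 now gives all the stated lower bounds. $\square$

### E.2 Proof of Proposition 2

Normalize $L_A=1$. Let $A=\operatorname{diag}(A_i)$ and $f=\sum_if_i$. Let $E$ be a multiple of the square root of the lifted gossip matrix, restricted to its range. Lemma 2 of Yarmoshik et al. (2025) and its choice of scaling give
$$AA^\top\preceq I,\qquad I\preceq E^\top E\preceq2\kappa_WI,\qquad EE^\top\preceq2\kappa_WI,\qquad AA^\top+EE^\top\succeq\frac1{2\kappa_A}I,$$
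where the common codomain is the range of $[A\ \ E]$. With $b$ the stacked vector of the $b_i$, the system is
$$\nabla f(x)=A^\top\lambda,\qquad E^\top\lambda=0,\qquad Ax+Ey=b.$$

Take $N_f=2\sqrt{\kappa_f}$, $N_A=N=205\sqrt{\kappa_f\kappa_A}$ and $N_E=N\sqrt{2\kappa_W}$. For a witness, put $p=X_f(1)x=A(-1)^\top\lambda$. The other equations are $E(-1)^\top\lambda=0$ and $A(1)x+E(1)y=0$.

Estimate (15) for $E^\top$ gives $\|y\|\le8\|x\|$. For $A$ and $E$ together it gives $\|\lambda\|^2\le8\kappa_A\|p\|^2$. Hence, with $A_1$ and $E_1$ denoting the linear coefficients,
$$\langle p,x\rangle=-2\langle\lambda,A_1x+E_1y\rangle\le\frac{51\sqrt{\kappa_A}}N\|p\|\|x\|.$$
By (14), $\langle p,x\rangle\ge\|p\|\|x\|/(4\sqrt{\kappa_f})$. These bounds force $\|p\|\|x\|=0$. Then (14) gives $x=p=0$, and so $y=\lambda=0$. There is no witness, and Theorem 1 applies.

The resulting method is decentralized. Every vector it forms in the domain of $E$ can be stored as $E^\top\tilde y$, with $\tilde y$ distributed over the nodes. A product with $E^\top$ is then free, and a product with $E$ costs one gossip round. $\square$
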